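# Safety-Critical Control of Discontinuous Systems Using Only the Most Critical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter for a set built from nested unions and intersections can be kept small by enforcing only the $k$ constraints closest to being active. We determine how large $k$ must be for all Filippov solutions to remain safe. We consider piecewise continuous control-affine systems with $m$ inputs that admit a strictly inward input at every boundary point. If at most $p$ components of the safe set and $J$ modes of the dynamics meet at such a point, then $k>p(1-1/(mJ))$ guarantees safety, and this bound is sharp. For $C^\infty$ modes and components, the dependence on $p$ can be removed by multiplying the components by positive weights, which leaves the safe set unchanged. For almost every choice of weights in an explicit finite-dimensional family, $k=m$ suffices for a single mode, $k=mJ$ for switching sets that satisfy a transversality condition, and $k=(m+1)J-1$ for arbitrary switching sets. Each number is optimal for its class. We also show that a centralized filter for equal disc robots with single-integrator dynamics in the plane is safe with three nearest neighbors per robot, and can fail with two.

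## 1 Introduction

Safety specifications often combine many elementary requirements, each of which contributes one inequality to an optimization problem solved online. The simplest way to bound the size of this problem is to sort the requirements by how close they are to being active and keep the first $k$. The selection then switches with the state, and the closed loop may slide out of the safe set along a surface on which several requirements are tied. This paper determines the values of $k$ for which this cannot happen.

*Literature review:* Control barrier functions turn forward invariance into affine constraints on the input, usually enforced by a quadratic program (QP) [2]. Our starting point is the work of Alyaseen, Atanasov and Cortés [1] on discontinuous systems with nonsmooth safe sets. They study two extremes. The active-component QP controller enforces a single constraint at almost every state and can be unsafe. The all-components QP controller enforces every constraint, relaxed by a transition function, and is safe.

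Other designs enforce either all constraints [3], [5], [6] or those within a fixed tolerance of being active [4], [7], [8]. Near a corner of an intersection, each of them imposes all the constraints that meet there. A two-input example in [7] shows that one constraint can be insufficient even for continuous dynamics. Smooth composition [9] produces a single constraint, but it approximates the safe set and uses the gradients of all components.

Constraints have also been selected to restore feasibility [10], and to obtain a finite family that implies an infinite one [11]. It is classical that the solution of a strictly convex QP in $m$ variables is determined by at most $m$ of its constraints; see [12] for a use in safety filters. Those constraints depend on the nominal input and on all the gradients. The selection studied here uses only the values of the components, and the resulting input may violate omitted constraints, including active ones. We are not aware of an earlier sharp safety threshold for it.

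*Contributions:* Under the strict boundary condition of [1], we first show that a controller may omit fewer than a fraction $1/(mJ)$ of the constraints meeting at a corner, and in general no more (Theorem 4.1 and Example 4.2). Our main result, Theorem 4.4, concerns smooth modes and components. After a generic reweighting, the required number of constraints is independent of the state dimension, the number of components and the way they are nested. For a single mode, it is the number of inputs. Section 4.3 gives matching lower bounds, and Section 5 treats nearest-neighbor collision avoidance.

The proofs use the chain rule behind the set-valued Lie derivative of Bacciotti and Ceragioli [13], a Carathéodory reduction followed by a count like the one in the centerpoint theorem, and a transversality argument in the tradition of [16], [17].

*Notation:* We write $|S|$, $\operatorname{cl}S$ and $\operatorname{co}S$ for cardinality, closure and convex hull, and $\operatorname{im}A$ for the column space of $A$. The vectors $e_a$ form the standard basis, and $\mathbf 1$ is the vector of ones. Smooth means $C^\infty$, submanifolds are smooth and embedded, and null refers to Lebesgue measure.

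## 2 Problem Statement

We work with the model of [1],
$$\dot x=f(x)+G(x)u,\tag{1}$$
where $x$ lies in an open set $\mathcal X\subseteq\mathbb R^n$ and $u$ in a nonempty closed convex set $\mathcal U\subseteq\mathbb R^m$. There are finitely many disjoint open sets $\mathcal X_j$ whose closures cover $\mathcal X$, and *modes* $(f_j,G_j)$ that are continuous on $\mathcal X$. Let $\mathcal J(x)=\{j\mid x\in\operatorname{cl}\mathcal X_j\}$. At each $x$, the pair $(f,G)$ equals $(f_j,G_j)$ for some $j\in\mathcal J(x)$, chosen in a Borel manner.

The safe set is $\mathcal C=\{x\in\mathcal X\mid h(x)\ge0\}$, where
$$h=\max_{\ell\in\mathcal L}h^\ell,\qquad h^\ell=\min_{i\in\mathcal I^\ell}h_i .$$
Here $\mathcal L$ is finite, the *components* $h_1,\dots,h_r$ are $C^1$, and each index $i$ belongs to some $\mathcal I^\ell$. Every finite nesting of unions and intersections has this form [1, Lem. 4.8].

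Let $h^{(i)}=\max\{h^\ell\mid i\in\mathcal I^\ell\}$, and define the *gap* of component $i$ by
$$d_i=(h_i-h^{(i)})+(h-h^{(i)}).\tag{2}$$
Both terms are continuous and nonnegative. The gap is $h_i-h$ for an intersection and $h-h_i$ for a union. The *active set* $\mathcal A(x)=\{i\mid d_i(x)=0\}$ is nonempty, and coincides with the set $\tilde{\mathcal I}(x)$ of [1, Thm. 4.9]. For $y$ near $x$, we have $\mathcal A(y)\subseteq\mathcal A(x)$ and $\mathcal J(y)\subseteq\mathcal J(x)$.

**Assumption 1 (Strictly Inward Input).** For each $x$ with $h(x)=0$, there is $u_x\in\mathcal U$ such that $\nabla h_i(x)^\top(f_j(x)+G_j(x)u_x)>0$ for all $i\in\mathcal A(x)$ and $j\in\mathcal J(x)$.

This is the boundary condition used in [1]. It implies that $\partial\mathcal C=\{h=0\}$, with the boundary taken in $\mathcal X$. We assume this set is nonempty and define
$$p=\max_{x\in\partial\mathcal C}|\mathcal A(x)|,\qquad J=\max_{x\in\partial\mathcal C}|\mathcal J(x)|.$$

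Given $\alpha>0$ and $M\ge0$, the $i$th constraint of the all-components QP is
$$\nabla h_i(x)^\top(f(x)+G(x)u)+\alpha h_i(x)+M\big(h(x)-h^{(i)}(x)\big)\ge0.\tag{3}$$
Its last term is the transition function of [1]. We call an index set $S$ *critical at $x$* if $d_i(x)\le d_{i'}(x)$ for all $i\in S$ and $i'\notin S$.

**Definition 2.1 ($k$-Components Controller).** Let $k\ge1$. A locally bounded Borel map $\kappa:\mathcal X\to\mathcal U$ is a *$k$-components controller* if, at each $x$ in an open neighborhood of $\partial\mathcal C$, the input $\kappa(x)$ satisfies (3) for all $i$ in some critical set of size $\min\{k,r\}$.

For the closed loop $X=f+G\kappa$, the Filippov set $F(x)$ is the intersection of the closed convex hulls of $X(O\setminus Z)$ over all neighborhoods $O$ of $x$ and null sets $Z$. Filippov solutions are the absolutely continuous solutions of $\dot\phi\in F(\phi)$. They exist locally from every point because $X$ is measurable and locally bounded [14]. The controller is *safe* if no Filippov solution starting in $\mathcal C$ leaves $\mathcal C$.

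**Problem 1.** Find the least $k$ for which every $k$-components controller is safe,

1. when the components are given, and
2. when the designer may multiply them by positive functions.

## 3 Sufficient Conditions for Safety with Omitted Constraints

Let $\Lambda(x)$ be the set of limits of $X(x_\mu)$ along sequences $x_\mu\to x$, and let $K(x)=\operatorname{co}\Lambda(x)$. Then $F(x)\subseteq K(x)$. We prove all safety statements for the solutions of $\dot\phi\in K(\phi)$, known as Krasovskii solutions.

For $i\in\mathcal A(x)$, constraint (3) says that the velocity $v$ satisfies
$$c_i(x,v):=\nabla h_i(x)^\top v+\alpha h(x)\ge0.$$
We repeatedly use the following standard fact.

**(F)** The derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets.

The first lemma is a trajectory-wise form of the criterion in [13, Lem. 1] and [1, Thm. 3.1].

**Lemma 3.1 (One Active Constraint at a Time).** Let $\mathcal N$ be a neighborhood of $\partial\mathcal C$, and let $\phi:[0,T]\to\mathcal X$ be absolutely continuous with $\phi(0)\in\mathcal C$. Suppose that, for almost every $t$ with $\phi(t)\in\mathcal N\setminus\mathcal C$ and $\dot\phi(t)\ne0$, some $i\in\mathcal A(\phi(t))$ satisfies $c_i(\phi(t),\dot\phi(t))\ge0$. Then $\phi$ remains in $\mathcal C$.

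*Proof.* Applying (F) to each $(h-h_i)\circ\phi$ gives, for almost every $t$,
$$\tfrac{d}{dt}h(\phi(t))=\nabla h_i(\phi(t))^\top\dot\phi(t)\quad\text{for all }i\in\mathcal A(\phi(t)).$$
If $\phi$ leaves $\mathcal C$, there are $t_0<t_1$ with $h(\phi(t_0))=0$ and $\phi((t_0,t_1])\subseteq\mathcal N\setminus\mathcal C$. Almost everywhere on this interval, the derivative of $h\circ\phi$ is either zero or at least $-\alpha h(\phi(t))>0$. Hence $h(\phi(t_1))\ge0$, a contradiction. ∎

An escaping solution must therefore violate all active constraints at once. The next result shows that this requires many omissions.

**Theorem 3.2 (Counting Condition).** Let Assumption 1 hold and let $\kappa$ be a $k$-components controller. There is a neighborhood $\mathcal N$ of $\partial\mathcal C$, on which $|\mathcal A|\le p$ and $|\mathcal J|\le J$, with the following property. If $x\in\mathcal N$ and
$$mJ\,\big(|\mathcal A(x)|-k\big)<|\mathcal A(x)|,\tag{4}$$
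then for every $v\in K(x)$ there is $i\in\mathcal A(x)$ with $c_i(x,v)\ge0$.

*Proof.* Each $\bar x\in\partial\mathcal C$ has an open neighborhood, contained in that of Definition 2.1, on which $\mathcal A(x)\subseteq\mathcal A(\bar x)$, $\mathcal J(x)\subseteq\mathcal J(\bar x)$, and the vectors $w_j=f_j(x)+G_j(x)u_{\bar x}$ satisfy
$$c_i(x,w_j)>0\quad\text{for all }i\in\mathcal A(x),\ j\in\mathcal J(x).$$
Let $\mathcal N$ be the union of these neighborhoods. Fix $x\in\mathcal N$ and omit it from the notation $c_i(x,\cdot)$.

**Step 1: limit velocities.** Let $v=\lim X(x_\mu)\in\Lambda(x)$. After passing to a subsequence, the mode $j$ and the enforced critical set $S$ are constant, and $\kappa(x_\mu)$ converges. Thus $j\in\mathcal J(x)$ and $v\in w_j+\operatorname{im}G_j(x)$. We assign the mode $j$ to $v$.

Near $x$, the indices in $\mathcal A(x)$ have strictly smaller gaps than all others. Hence $S$ contains $\min\{k,|\mathcal A(x)|\}$ of them. Taking limits in (3) shows that $c_i(v)<0$ for at most $\max\{|\mathcal A(x)|-k,0\}$ active indices.

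**Step 2: reduction to $mJ$ velocities.** Suppose some element of $K(x)$ violates every active constraint. Since the $c_i$ are affine, there are $v_1,\dots,v_s\in\Lambda(x)$ and $\sigma_a>0$ with
$$\sum_{a=1}^s\sigma_a c_i(v_a)<0\quad\text{for all }i\in\mathcal A(x).\tag{5}$$
Choose such a family with $s$ minimal.

Suppose $m+1$ of the $v_a$ have the same mode $j$. Their differences from $w_j$ lie in $\operatorname{im}G_j(x)$, so $\sum_a\lambda_a(v_a-w_j)=0$ for some $\lambda\ne0$. Changing the sign of $\lambda$ if necessary, assume $\sum_a\lambda_a\ge0$. Then some $\lambda_a$ is positive, and
$$\sum_a\lambda_a c_i(v_a)=\Big(\sum_a\lambda_a\Big)c_i(w_j)\ge0\quad\text{for all }i\in\mathcal A(x).$$
Let $\tau=\min\{\sigma_a/\lambda_a\mid\lambda_a>0\}$. The coefficients $\sigma-\tau\lambda$ are nonnegative, satisfy (5), and include a zero. This contradicts minimality, so $s\le mJ$.

**Step 3: counting.** By (5), every active constraint is violated by some $v_a$. Steps 1 and 2 give $|\mathcal A(x)|\le mJ\max\{|\mathcal A(x)|-k,0\}$. Since $\mathcal A(x)$ is nonempty, this contradicts (4). ∎

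## 4 Safe Control with a Bounded Number of Constraints

We first solve Problem 1 for given components. The example showing sharpness involves many components that remain tied along a trajectory. We then break such ties by weighting the components, and finally show that the resulting bounds cannot be lowered.

### 4.1 $k$-Components QP Controller

Let $u_{\rm nom}$ be continuous. For a mode $j$ and an index set $S$, define
$$u_{j,S}(x)=\operatorname*{arg\,min}_{u\in\mathcal U}\|u-u_{\rm nom}(x)\|^2\quad\text{s.t. (3) holds in mode }j\text{ for all }i\in S,\tag{6}$$
and let $v_{j,S}=f_j+G_ju_{j,S}$. These maps are defined and continuous near any point at which some $u\in\mathcal U$ satisfies the constraints strictly; see [15] and [1, Thm. 4.6]. The *$k$-components QP controller* is $u_k(x)=u_{j,S}(x)$, where $j$ is the mode in force and $S$ is a critical set of size $\min\{k,r\}$, with ties broken by index.

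Program (6) relaxes the all-components QP, so feasibility can be arranged as in [1, Thm. 4.9]. For instance, let $\mathcal C$ be compact and $M=2\alpha$. The last two terms of (3) then add up to $\alpha(h+d_i)$. On $\mathcal C$, this is nonnegative and vanishes only for active components at boundary points. Assumption 1 and compactness give strict feasibility near $\mathcal C$, in every adjacent mode, for large $\alpha$. After $\mathcal X$ is restricted to that neighborhood, $u_k$ satisfies Definition 2.1.

**Theorem 4.1 (Safety for Given Components).** Under Assumption 1, every $k$-components controller is safe if
$$k>p\Big(1-\frac1{mJ}\Big),\quad\text{equivalently}\quad k\ge p+1-\Big\lceil\frac{p}{mJ}\Big\rceil.\tag{7}$$

*Proof.* On the neighborhood $\mathcal N$ of Theorem 3.2 we have $|\mathcal A(x)|\le p$, so (7) implies (4). Lemma 3.1 then applies to every Krasovskii solution. ∎

The counterexamples in [1, Ex. 4.4] and [7, Ex. 1] have $(p,m,J)=(2,1,2)$ and $(2,2,1)$, and in both cases (7) asks for two constraints. The next example shows that (7) is sharp for all parameter values. Like our other counterexamples, it is local, so $\mathcal X$ may be any small neighborhood of the point considered.

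**Example 4.2 (Unsafe $k$-Components QP Controller).** Let $m,J,p,k$ be positive integers that violate (7), so that $p\le mJ(p-k)$. Partition $\{1,\dots,p\}$ into $mJ$ possibly empty *blocks* $B_{j,a}$, with $1\le j\le J$ and $1\le a\le m$, each of size at most $p-k$.

The state is $x=(y,z)\in\mathbb R^p\times\mathbb R^J$, and $\mathcal X_j$ is the set where $z_j$ is strictly the largest entry of $z$. Mode $j$ is
$$\dot y_i=\begin{cases}u_a,& i\in B_{j,a},\\ 1,& i\notin\bigcup_aB_{j,a},\end{cases}\qquad \dot z=\tfrac1J\mathbf 1-e_j .$$
Take $h_i=y_i$, $h=\min_ih_i$, $\mathcal U=\mathbb R^m$, and $u_{\rm nom}=-L\mathbf 1$ with $L=2pJ$. Assumption 1 holds with $u_x=\mathbf 1$. We show that $u_k$ is unsafe for every $\alpha$ and $M$.

All $v_{j,S}$ are continuous near the origin. The $a$th entry of $u_{j,S}(0)$ is $0$ if $S$ meets $B_{j,a}$, and $-L$ otherwise. For $x$ near the origin with $z=0$,
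$$v_{j,S}(x)\in F(x)\quad\text{for every }j\text{ and every }k\text{-set }S\text{ critical at }x.\tag{8}$$
Indeed, $(h_1,\dots,h_p,z)$ are coordinates, so $x$ lies in the closure of the open subset of $\mathcal X_j$ on which $S$ is the only critical $k$-set.

Let $W$ be the subspace on which $z=0$ and $y$ is constant on each block. For $x\in W$, let $\mathcal S(x)$ consist of the critical $k$-sets that are disjoint from some nonempty block. This family is nonempty, because a block with the largest value of $h_i$ fits among the $p-k$ omitted indices. Near the origin, define
$$F_0(x)=\operatorname{co}\Big\{\frac1J\sum_{j=1}^Jv_{j,S}(x)\ \Big|\ S\in\mathcal S(x)\Big\}.$$
By (8) and the form of the modes, $F_0(x)\subseteq F(x)\cap W$. Being critical is a closed condition, so $F_0$ is upper semicontinuous with nonempty compact convex values. Hence $\dot\phi\in F_0(\phi)$ has a solution in $W$ starting at the origin [14, §7].

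At the origin, all $y$-entries of the vectors $v_{j,S}$ are at most $1$. For $S\in\mathcal S(0)$, at least one entry of one of them is $-L$. Thus $\sum_i\dot y_i\le p-L/J=-p$ on $F_0(0)$. The sum remains negative nearby, so this Filippov solution leaves $\mathcal C$. ∎

### 4.2 Weighted $k$-Components QP Controller

Let $\mathcal P$ be the space of polynomials of the form
$$\theta_0+\sum_{a=1}^n\sum_{b=1}^n\theta_{ab}\,x_a^b .$$
For $P=(P_1,\dots,P_r)\in\mathcal P^r$, define the *weighted components*
$$\hat h_i=e^{P_i}h_i .$$
Hats denote objects built from these components. A *weighted $k$-components controller* is one that satisfies Definition 2.1 with $\hat h_i$ in place of $h_i$, both in the gaps and in the constraints.

Weighting preserves signs, so it preserves $\mathcal C$ and the active sets on $\partial\mathcal C$. At boundary points it multiplies the active gradients by positive numbers, so it also preserves Assumption 1. It does move the ties outside $\mathcal C$, and by Lemma 3.1 these are the ones that matter.

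The number of ties that a trajectory can maintain depends on the directions available to it. Let $\mathcal V(x)$ be the span of the vectors $f_j(x)$ and the columns of $G_j(x)$, for $j\in\mathcal J(x)$.

**Definition 4.3 (Regular Switching).** The switching is *regular* if each nonempty set $\Sigma_{\mathcal J'}=\{x\mid\mathcal J(x)=\mathcal J'\}$ is a submanifold of codimension $|\mathcal J'|-1$, and $\mathcal V(x)+T_x\Sigma_{\mathcal J'}=\mathbb R^n$ at each of its points.

For two modes separated by a smooth hypersurface, this means that at each point of the hypersurface at least one drift or input vector field is not tangent to it.

**Theorem 4.4 (Safety for Almost All Weights).** Let Assumption 1 hold, and let the modes and components be smooth. There is a null set $\mathcal Z\subset\mathcal P^r$ such that, for every $P\notin\mathcal Z$ and every $\alpha$ and $M$, all weighted $k$-components controllers are safe in each of the following cases:

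1. the switching is regular and $k\ge mJ$;
2. the switching is arbitrary and $k\ge(m+1)J-1$.

In particular, $k=m$ suffices for a system with a single mode.

*Proof.* Define $D(x)=\mathcal V(x)\cap T_x\Sigma_{\mathcal J(x)}$ in case 1 and $D(x)=\mathcal V(x)$ in case 2. We have $K(x)\subseteq\mathcal V(x)$ for every locally bounded controller. Applying (F) to local defining functions of the sets $\Sigma_{\mathcal J'}$ in case 1, we find that in both cases every Krasovskii solution satisfies
$$\dot\phi(t)\in D(\phi(t))\quad\text{for almost every }t.\tag{9}$$

**Step 1: smooth frames.** A *frame* is a smooth matrix function $V$ of full column rank on an open set $O\subseteq\mathcal X$. We construct countably many frames, independent of $P$, such that each nonzero $D(x)$ equals $\operatorname{im}V(x)$ for one of them.

Fix $\mathcal J'$, and let $A$ be the matrix formed by the $f_j$ and $G_j$ with $j\in\mathcal J'$. In case 2, take each nonempty subset of the columns of $A$, on the open set where it is independent.

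In case 1, cover $\Sigma_{\mathcal J'}$ by countably many open sets in which it is the zero set of a submersion $\eta$, with Jacobian $\eta'$. On $\Sigma_{\mathcal J'}$ we then have $D=A\ker(\eta'A)$. For each square submatrix of $\eta'A$, including the empty one, consider the open set where it is invertible. There, Cramer's rule gives a smooth basis of the kernel of the corresponding rows. This kernel is $\ker(\eta'A)$ wherever the size of the submatrix equals the rank. Multiply the basis by $A$ and take independent subsets as before.

**Step 2: a bound on ties.** Take one of these frames, with $\nu$ columns, and distinct indices $i_0,\dots,i_\nu$. On the open subset of $O$ where $h_{i_0},\dots,h_{i_\nu}$ are negative, the equalities $\hat h_{i_0}=\dots=\hat h_{i_\nu}$ read
$$\log(h_{i_b}/h_{i_0})+(P_{i_b}-P_{i_0})=0,\qquad b=1,\dots,\nu.$$
Lemma A.1 applies to these $\nu$ equations. The linear map $P\mapsto(P_{i_b}-P_{i_0})_b$ is onto $\mathcal P^\nu$, so the exceptional set of that lemma has a null preimage. Let $\mathcal Z$ be the union of these countably many preimages.

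Outside $\mathcal C$, all active weighted components have the same negative value. By (9) and Lemma A.1, for $P\notin\mathcal Z$ every Krasovskii solution therefore satisfies
$$|\hat{\mathcal A}(\phi(t))|\le\dim D(\phi(t))\tag{10}$$
for almost every $t$ with $\phi(t)\notin\mathcal C$ and $\dot\phi(t)\ne0$.

**Step 3: conclusion.** Let $\mathcal N$ be given by Theorem 3.2 for the weighted components, and let $x\in\mathcal N$. In case 1,
$$\dim D(x)=\dim\mathcal V(x)-(|\mathcal J(x)|-1)\le mJ+1.$$
In case 2, $\dim D(x)\le(m+1)J$. In both cases, $\dim D(x)\le k+1$ and $k\ge mJ$.

Consider a time at which (10) holds and $\phi(t)\in\mathcal N$. If at most $k$ components are active, (4) is immediate. Otherwise exactly $k+1$ are active, and (4) reads $mJ<k+1$, which is true. Theorem 3.2 and Lemma 3.1 complete the proof. ∎

**Remark 4.5 (Choice and Effect of the Weights).** The set $\mathcal Z$ does not depend on the controller. The coefficients of $P$ can thus be drawn once, from any distribution with a density, however concentrated near zero. With probability one, they work for all nominal inputs and initial conditions. For a smooth two-input system with $100$ components meeting at a corner, the unweighted controller may need $51$ constraints, whereas the weighted one needs two. The price of truncation is that $u_k$ can be discontinuous even where the dynamics is continuous.

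### 4.3 Optimality of the Number of Constraints

**Theorem 4.6 (Lower Bounds for Weighted Controllers).** For all $m$ and $J$, there are systems with constant modes, linear components and constant nominal inputs that satisfy Assumption 1 and have the following properties.

1. For one system, the switching is regular and the weighted controller $u_k$ is unsafe for every $k<mJ$ and every $P$.
2. If $J\ge2$, then for another system the weighted controller $u_k$ with $k=(m+1)J-2$ is unsafe for all $P$ in a nonempty open set.

*Proof.* For part 1, take Example 4.2 with $p=mJ$ and singleton blocks. The set $\Sigma_{\mathcal J'}$ is locally defined by equality of the $z_j$ with $j\in\mathcal J'$. The drifts of these modes span the directions transverse to it, so the switching is regular.

For any $P$, the functions $(\hat h_1,\dots,\hat h_p,z)$ are coordinates near the origin, so (8) still holds. Weighting does not change the programs (6) at the origin. Finally, $W=\{z=0\}$, and every $k$-set misses a block. The argument of Example 4.2 therefore applies unchanged.

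For part 2, let $p=(m+1)J$ and index $y$ by pairs $(j,a)$ with $0\le a\le m$. Keep the regions, components and nominal input of Example 4.2, and let mode $j$ be
$$\dot y_{j,0}=u_1+1,\qquad \dot y_{j,a}=u_a\ \ (a\ge1),\qquad \dot y_{j',a}=1\ \ (j'\ne j),\qquad\dot z=0.$$
Assumption 1 again holds with $u_x=\mathbf 1$. Two constraints are omitted, and at the origin the minimizer in mode $j$ is:

- $0$, if both omitted indices have first entry different from $j$;
- $-Le_1$, if they are $(j,0)$ and $(j,1)$;
- $-Le_a$, if they are $(j,a)$ with $a\ge2$ and an index with a different first entry.

These choices give $p$ velocities $v_1,\dots,v_p$, continuous near the origin, whose values there are $f_j$ and $f_j-LG_je_a$ for any $P$.

These values form a basis of $\mathbb R^p\times\{0\}$. Indeed, the vectors $G_je_a$ are independent and are annihilated by every functional $y_{j',0}-y_{j',1}$, while that functional equals $1$ on $f_{j'}$ and $0$ on the other drifts. Moreover, every $y$-entry of $\sum_bv_b(0)$ is at most $p-L<0$.

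Near the origin, $\Gamma=\{z=0,\ \hat h_1=\dots=\hat h_p\}$ is a smooth curve. Let $\tau(x)$ be its tangent vector, normalized by $\nabla\hat h_i^\top\tau=-1$. The $y$-entries of $\tau(0)$ are $-e^{-P_i(0)}$. Hence, for a nonempty open set of $P$, the vector $\tau(0)$ has positive coordinates in the basis $v_b(0)$.

For such $P$ and $x\in\Gamma$ near the origin, $\tau(x)=\sum_b\lambda_b(x)v_b(x)$ with continuous $\lambda_b>0$. Every $k$-set is critical on $\Gamma$, so the reasoning behind (8) gives $\tau/\sum_b\lambda_b\in F$. An integral curve of this vector field on $\Gamma$, started at the origin, is a Filippov solution that leaves $\mathcal C$. ∎

For $J=1$ the two bounds of Theorem 4.4 coincide, so both are optimal for all $m$ and $J$. With a single mode, the obstruction is present at every nondegenerate corner of an intersection, whatever rule selects the constraints.

**Proposition 4.7 (Independent Constraints Cannot Be Omitted).** Suppose there is one mode, $\mathcal U=\mathbb R^m$ and $h=\min_ih_i$. Let $\bar x\in\partial\mathcal C$ be such that the vectors $g_i=G(\bar x)^\top\nabla h_i(\bar x)$, $i\in\mathcal A(\bar x)$, are linearly independent. There is a constant $u_{\rm nom}$ with the following property. If a Borel rule selects a proper subset $S(x)$ of $\mathcal A(\bar x)$ at almost every $x$ near $\bar x$, then every Filippov solution from $\bar x$ under $u_{1,S(x)}(x)$ leaves $\mathcal C$.

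*Proof.* Choose $\bar u$ with $\nabla h_i(\bar x)^\top(f(\bar x)+G(\bar x)\bar u)=0$ for all active $i$. Let $g=\sum_ig_i$ and $u_{\rm nom}=\bar u-g$.

For $S\subsetneq\mathcal A(\bar x)$, the vector $\pi_S=u_{1,S}(\bar x)-\bar u$ is the projection of $-g$ onto the cone $\{w\mid g_i^\top w\ge0,\ i\in S\}$. Thus $g^\top\pi_S=-\|\pi_S\|^2$. By independence, this cone contains a vector $w$ with $g_i^\top w=0$ on $S$ and $g_i^\top w=-1$ on $\mathcal A(\bar x)\setminus S$. Since $-g^\top w>0$, we have $\pi_S\ne0$.

Independence also gives strict feasibility, so each $v_{1,S}$ is continuous near $\bar x$. The function $\sum_{i\in\mathcal A(\bar x)}h_i$ therefore has a uniformly negative derivative along all Filippov velocities near $\bar x$. It vanishes at $\bar x$, so some $h_i$ becomes negative. ∎

The hypotheses of Proposition 4.7 are invariant under weighting. If a system covered by both this proposition and Theorem 4.4 has such a corner with $m$ active components, then for almost all weights the answer to Problem 1 is exactly $m$.

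## 5 Application to Multi-Agent Collision Avoidance

Consider the collision constraints of the example in [1, Sec. 5]. There are $N$ planar robots of radius $\delta$, with dynamics $\dot x_a=u_a$ and components $h_{ab}=\|x_a-x_b\|^2-4\delta^2$. The safe set is the intersection of the sets $\{h_{ab}\ge0\}$, and Assumption 1 holds with $u_x=x$. By Theorem 4.4, the $2N$ most critical pairs suffice for almost all weights.

One can also select constraints robot by robot, without weights. Call a locally bounded Borel controller a *$k$-neighbors controller* if, near $\partial\mathcal C$, it satisfies
$$2(x_a-x_b)^\top(u_a-u_b)+\alpha h_{ab}(x)\ge0\tag{11}$$
whenever $b$ is one of the $k$ robots nearest to $a$, with ties broken arbitrarily. The controller is centralized, since (11) involves both inputs. A disc can touch six others, but fewer neighbors are enough.

**Theorem 5.1 (Three Nearest Neighbors).** For every $N$, all $3$-neighbors controllers are safe. For $N=16$, there is a constant $u_{\rm nom}$ for which minimizing $\|u-u_{\rm nom}\|^2$ over $\mathbb R^{32}$ subject to the $2$-neighbors constraints is unsafe.

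The proof uses two known facts about contact graphs of equal discs: the degree bound at a vertex of the convex hull (see [18]), and a $3$-regular arrangement of four rhombi [19]. We verify what we need.

*Proof.* Let $x$ be near $\partial\mathcal C$, with smallest pairwise distance $\rho>0$. The active pairs are those at distance $\rho$. Among the robots belonging to an active pair, let $a$ be a vertex of their convex hull. Seen from $a$, its active partners lie within an angle smaller than $180^\circ$ and are pairwise at least $60^\circ$ apart. There are thus at most three of them, and all other robots are strictly farther from $a$.

An active partner $b$ consequently remains among the three nearest neighbors of $a$ near $x$. Taking limits and convex combinations in (11) gives $c_{ab}(x,v)\ge0$ for all $v\in K(x)$. Lemma 3.1 proves the first claim.

For the second, scale so that $2\delta=1$, and let $H=\sqrt3/2+1/\sqrt2$. Let $\bar x$ consist of the four points
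$$(\pm\sqrt3/2,\,H),\qquad(0,\,H\pm1/2)$$
and their rotations by multiples of $90^\circ$. Each rhombus has five contacts, namely its sides and its short diagonal. Adjacent rhombi are separated by a strip of width one and have exactly one contact, between their tips. Opposite rhombi are more than one unit apart. Thus $\bar x\in\partial\mathcal C$, there are $24$ contacts, and each robot has three.

The $24$ gradients are independent. A linear relation among them assigns forces along the contacts that balance at every robot. Summing over one rhombus cancels its internal forces. Its two external contacts are perpendicular, so both carry zero force. Balance at the tips then makes the forces on the sides vanish, and hence also the force on the short diagonal.

Near $\bar x$, the three nearest neighbors of each robot are its contacts at $\bar x$. At almost every such state, the $24$ lengths are distinct. The longest pair then ranks third for both of its robots and is omitted. Proposition 4.7 completes the proof. ∎

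## 6 Conclusions

We determined how far the all-components QP can be truncated when a strictly inward input exists on the boundary. For given components, the sharp worst-case number of constraints is $p+1-\lceil p/(mJ)\rceil$. For smooth modes and components with generic weights, it is $mJ$ under regular switching and $(m+1)J-1$ under arbitrary switching. These are continuous-time guarantees. We have not quantified the margin needed at a fixed sampling period, which may depend on the weights. The number of neighbors needed when each robot solves its own program also remains open.

## Appendix A: Absence of Sliding on Generic Tie Sets

We show that a moving curve with $\nu$ available directions cannot maintain $\nu$ generic equations. Closed-loop solutions are only absolutely continuous, so the proof first replaces them by smooth curves and then counts dimensions.

**Lemma A.1 (Generic Ties Do Not Persist).** Let $O\subseteq\mathbb R^n$ be open and $\nu\ge1$. Let $V:O\to\mathbb R^{n\times\nu}$ be smooth of full column rank, and let $g:O\to\mathbb R^\nu$ be smooth. For all $R\in\mathcal P^\nu$ outside a null set, and for every absolutely continuous curve $\phi$, the set
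$$E=\{t\mid \phi(t)\in O,\ (g+R)(\phi(t))=0,\ 0\ne\dot\phi(t)\in\operatorname{im}V(\phi(t))\}$$
is null.

*Proof.* Call $R$ *exceptional* if there is a smooth curve $\gamma$ in $O$, with $0\ne\dot\gamma\in\operatorname{im}V(\gamma)$, such that
$$(g+R)(\gamma(s))=O(|s|^{n+1})\quad\text{as }s\to0.\tag{12}$$

**Step 1: if $E$ has positive measure, then $R$ is exceptional.** Choose a submanifold $\mathcal M\subseteq O$ of least dimension for which $E_1=\{t\in E\mid\phi(t)\in\mathcal M\}$ has positive measure. One exists because $O$ qualifies, and $\dim\mathcal M\ge1$ by (F). Passing to one of countably many charts, we may assume that $\mathcal M=\{\eta=0\}$ in local coordinates $(\xi,\eta)$. If $\mathcal M$ is open, $\eta$ is absent.

Minimality has the following consequence.

$(\ast)$ If $\psi$ is smooth on an open subset of $\mathcal M$, then for almost every $t\in E_1$ with $\psi(\phi(t))=0$, all derivatives of $\psi$ vanish at $\phi(t)$.

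Indeed, at a zero of finite order, some partial derivative $\partial_\xi^\beta\psi$, possibly $\psi$ itself, vanishes with nonzero gradient. Such points lie on countably many hypersurfaces of $\mathcal M$. By minimality, each is visited only on a null subset of $E$.

By (F), $\eta'(\phi)\dot\phi=0$ almost everywhere on $E_1$, so the matrix $\eta'V$ has rank less than $\nu$ at these points. On a subset $E_2\subseteq E_1$ of positive measure, its rank is a constant $\rho<\nu$ and a fixed $\rho\times\rho$ submatrix is invertible.

On the open set where that submatrix is invertible, solve the corresponding $\rho$ rows of $\eta'V\lambda=0$, setting the free entries of $\lambda$ equal to $1$. This gives a smooth, nowhere zero vector field $Y=V\lambda$. On $\phi(E_2)$ the chosen rows span all rows, so $\eta'Y=0$ there. By $(\ast)$, there is $x_0\in\phi(E_2)$ at which the restrictions of $\eta'Y$ and $g+R$ to $\mathcal M$ vanish to infinite order.

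Let $\gamma$ be the integral curve of $Y$ with $\gamma(0)=x_0$. Comparing the values of $\eta'Y$ at $(\xi,\eta)$ and $(\xi,0)$ gives, for small $s$ and some constant $C$,
$$\Big\|\tfrac{d}{ds}\eta(\gamma(s))\Big\|\le C\|\eta(\gamma(s))\|+C|s|^{n+1}.$$
Since $\eta(x_0)=0$, Gronwall's inequality yields $\eta(\gamma(s))=O(|s|^{n+1})$. The same comparison for $g+R$ gives (12).

**Step 2: the exceptional $R$ form a null set.** Let $\gamma$ satisfy (12). Some $\dot\gamma_a(0)$ is nonzero, and hence so is some entry $V_{ab}(\gamma(0))$. Reparametrize so that $\gamma_a(s)=\gamma_a(0)+s$.

Write $V_c$ for the columns of $V$. On $O_{ab}=\{V_{ab}\ne0\}$, let $Y_0=V_b/V_{ab}$, and let $Y_1,\dots,Y_{\nu-1}$ be the fields $V_c-V_{ac}Y_0$ with $c\ne b$. Near $s=0$,
$$\dot\gamma=Y_0(\gamma)+\sum_{c=1}^{\nu-1}w_c(s)Y_c(\gamma)\tag{13}$$
for a smooth function $w$.

By repeated differentiation of (13), the derivatives of orders $0,\dots,n$ of $(g+R)\circ\gamma$ at zero form a smooth function $\Phi(\omega,R)\in\mathbb R^{\nu(n+1)}$, where
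$$\omega=\big(\gamma(0),w(0),\dots,w^{(n-1)}(0)\big)\in O_{ab}\times\mathbb R^{n(\nu-1)}.$$
This parameter set has dimension $n\nu$.

Along every solution of (13), the $a$th coordinate is $\gamma_a(0)+s$. The space $\mathcal P$ contains all polynomials of degree at most $n$ in that coordinate, so the affine map $R\mapsto\Phi(\omega,R)$ is onto for every $\omega$. Thus $\Phi$ is a submersion, and $\Phi^{-1}(0)$ is a manifold of dimension
$$n\nu+\dim\mathcal P^\nu-\nu(n+1)=\dim\mathcal P^\nu-\nu.$$
Its projection to $\mathcal P^\nu$ is therefore null. Every exceptional $R$ belongs to this projection for one of the finitely many pairs $(a,b)$, which proves the lemma. ∎
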